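# Representing General Anti-symmetric Functions at Twice the Kinetic Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Fermionic wave functions are anti-symmetric (AS). Ye et al. (2024) write each of them as $\Psi=\sum_k f_kg_k$, where the $f_k$ are fixed AS functions and the symmetric factors $g_k=f_k\Psi$ are to be learned. This paper asks how much more kinetic energy the factors must carry than $\Psi$. For their basis, with $N$ particles in $\mathbb R^d$, the worst-case ratio is at least of order $N^{2-2/d}$. We prove that the best ratio achievable for all $N$ is **exactly 2**, in every dimension $d\ge2$. Countably many terms attain 2, any $K\ge4$ terms can achieve $2+2/(K-3)$, and $dN+1$ terms can achieve $2+\mathcal O(1/N)$ while preserving continuity. As a consequence, bosons with one universal extra potential reproduce all fermionic ground state energies up to a factor 2 in the mass. This factor is also optimal.

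## 1 Introduction

The wave function of a fermion system changes sign when two particles are exchanged. This constraint causes the sign problem of quantum Monte Carlo, and it shapes neural wave functions such as FermiNet (Pfau et al., 2020). In one dimension it can be removed for free. Multiplication by $\prod_{i<j}\operatorname{sgn}(X_i-X_j)$ turns every fermionic state into a bosonic state with the same density and the same kinetic energy (Girardeau, 1960).

In higher dimensions, following Hutter (2020), most work has concerned continuous representations (Chen & Lu, 2023; Dym et al., 2025; Fu, 2026). In particular, Ye et al. (2024) give $dN+1$ fixed AS functions $f_k$ with $\sum_kf_k^2=1$ such that the factors $g_k=f_k\Psi$ are continuous whenever $\Psi$ is. However, a continuous factor can oscillate much faster than the function it represents. The natural measure of this oscillation is the kinetic energy, which defines the norm used in variational calculations.

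In this work, we determine the least possible increase in kinetic energy: the factor 1 of Girardeau's mapping becomes 2 in every higher dimension. Our bases are limits of AS maps into a sphere that minimize the Dirichlet energy. Every AS function defines an admissible perturbation of such a map, so minimality controls all wave functions at once. We then make the basis continuous without using more terms than Ye et al. (2024), and derive an optimal comparison between fermionic and bosonic ground state energies. These are existence results, and we do not claim a fast algorithm for evaluating the bases.

## 2 Preliminary

Throughout, $N,d\ge2$, $n=Nd$, and $\mathbf X=(X_1,\dots,X_N)\in\mathbb R^n$ with $X_i\in\mathbb R^d$. Functions are real; complex ones are handled through their real and imaginary parts. The kinetic energy is $T(\phi)=\int|\nabla\phi|^2$, summed over components, and $T=\infty$ outside the Sobolev space $H^1$. We write $C_d$ for positive constants depending only on $d$.

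**Anti-Symmetry.** Let $\Omega=\{\mathbf X:X_i=X_j\text{ for some }i\neq j\}$ and $\mathcal C=\mathbb R^n\setminus\Omega$. Let $H^1_+$ and $H^1_-$ be the symmetric and AS subspaces of $H^1(\mathbb R^n)$, and put $\mathcal D_\pm=H^1_\pm\cap C_c^\infty(\mathcal C)$. Since $\Omega$ is a finite union of subspaces of codimension at least 2, the standard logarithmic cutoff shows that $\mathcal D_\pm$ is dense in $H^1_\pm$.

**Bases and their cost.** A *basis* with $K\le\infty$ terms is a family $f=(f_k)$ of $K$ measurable AS functions with $\sum_kf_k^2=1$ almost everywhere. It represents every AS function as

$$\Psi=\sum_kf_kg_k,\qquad g_k=f_k\Psi. \tag{1}$$

The $g_k$ are symmetric. By Cauchy–Schwarz, they are the only coefficients that preserve the probability density, in the sense that $\sum_kg_k^2=\Psi^2$. The *cost* of the basis is

$$\Lambda(f)=\sup_{0\ne\Psi\in H^1_-}\frac{\sum_kT(g_k)}{T(\Psi)}.$$

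For $f\in H^1_{\rm loc}(\mathcal C)$, put $V_f=\sum_k|\nabla f_k|^2$. As $\sum_kf_k\nabla f_k=0$, every bounded $\phi\in H^1$ with compact support in $\mathcal C$ satisfies

$$T(f\phi)=T(\phi)+\int V_f\,\phi^2. \tag{2}$$

Near any point of $\mathcal C$, some $\Psi\in\mathcal D_-$ equals 1. Together with (2) and density, this shows that $\Lambda(f)\le1+c$ if and only if $f\in H^1_{\rm loc}(\mathcal C)$ and

$$\int V_f\,\Psi^2\le c\,T(\Psi)\qquad\text{for all }\Psi\in\mathcal D_-. \tag{3}$$

Inequality (3) extends to $H^1_-$ by Fatou's lemma. For each compact $Q\subset\mathcal C$, it also bounds $\int_QV_f$ in terms of $c$ and $Q$ alone.

**Harmonic oscillator.** Let $D$ be the least value of $\sum_i|\alpha_i|$ over $N$ distinct multi-indices $\alpha_i\in\mathbb Z_{\ge0}^d$. Filling the lowest oscillator levels gives

$$\lambda T(\Psi)+\int|\mathbf X|^2\Psi^2\ge\sqrt\lambda\,(n+2D)\int\Psi^2\qquad(\Psi\in H^1_-,\ \lambda>0). \tag{4}$$

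The normalized Gaussian $\gamma=\pi^{-n/4}e^{-|\mathbf X|^2/2}$ has $T(\gamma)=\int|\mathbf X|^2\gamma^2=n/2$. For fixed $d$ we have $D=\Theta(N^{1+1/d})$, so

$$\kappa:=\Big(\frac n{n+2D}\Big)^2=\Theta(N^{-2/d}).$$

**Representing AS functions.** Ye et al. (2024) prove that for almost every choice of $dN+1$ directions $y_k$, the functions $\tilde f_k=\prod_{i<j}y_k^\top(X_i-X_j)$ have common zero set $\Omega$. Their basis is

$$f_k=\tilde f_k\Big/\Big(\sum_l\tilde f_l^2\Big)^{1/2}, \tag{5}$$

which is smooth on $\mathcal C$.

A smooth basis with $M=(d-1)(N-1)+1$ terms also exists. Indeed, AS maps $\mathcal C\to\mathbb R^M$ are the sections of a rank $M$ vector bundle over $\mathcal C/S_N$. This space is homotopy equivalent to a cell complex of dimension $M-1$ (Blagojević & Ziegler, 2014). So there is a nowhere vanishing section, which we smooth and normalize.

Neither construction bounds the cost. This leads to our question:

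*How small can the cost of a basis be, and must it grow with the number of particles?*

## 3 Anti-symmetric Representation at Twice the Kinetic Energy

**Energy-minimizing AS basis.** Inequality (3) imposes one constraint for each wave function. We meet all of them by solving a single minimization problem. Define

$$c_3=8,\qquad c_K=\frac{K-1}{K-3}\quad(4\le K<\infty),\qquad c_\infty=1.$$

**Lemma 1 (Hardy Inequality for Minimizers).** *Let $3\le K<\infty$, and let $O$ be a permutation-invariant open set with compact closure in $\mathcal C$. The energy $\int_O|\nabla f|^2$ has a minimizer among AS maps $f\in H^1(O;S^{K-1})$. Every minimizer satisfies $\int V_f\Psi^2\le c_KT(\Psi)$ for all $\Psi\in\mathcal D_-$ supported in $O$.*

The proof is in Appendix A. For $K\ge4$, the lemma is an equivariant form of the stability inequality of Schoen & Uhlenbeck (1984). The link between such maps and the operator $-\Delta-V_f$ is also central to Karpukhin & Stern (2022). For $K=3$ the averaged second variation gives no information. There we average over large perturbations, a device used by Hardt et al. (1988) to obtain local energy bounds. To our knowledge, the resulting inequality with constant 8 is new.

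**Optimal representation.** Our main theorem shows that 2 is the least cost achievable for all $N$.

**Theorem 1 (Optimal Cost).**

*(a) For every $3\le K\le\infty$ there is a basis with $K$ terms such that*

$$\Lambda(f)\le\begin{cases}9,&K=3,\\ 2+\dfrac2{K-3},&4\le K<\infty,\\ 2,&K=\infty.\end{cases}$$

*(b) Every basis has $\Lambda(f)\ge2-\kappa$. If $d=2$, every basis has $\Lambda(f)\ge2$.*

*Proof.* (a) First let $K<\infty$. Take minimizers $f^j$ on the sets $O_j=\{|\mathbf X|<j,\ \operatorname{dist}(\mathbf X,\Omega)>1/j\}$. By Lemma 1, their energies on each compact subset of $\mathcal C$ are bounded for large $j$. A subsequence therefore converges weakly in $H^1_{\rm loc}(\mathcal C)$ and almost everywhere to a basis $f$. Weak lower semicontinuity gives (3) with $c=c_K$.

For $K=\infty$, let $f^{(K)}$, $K\ge4$, be the bases just obtained. We must prevent their mass from escaping to high indices. List the closed dyadic cubes contained in $\mathcal C$ as $Q_1,Q_2,\dots$. An orthogonal transformation of $\mathbb R^K$ does not change $V_{f^{(K)}}$. So by Gram–Schmidt we may assume that $f^{(K)}_k$ has mean zero on $Q_j$ whenever $k>j$. Set $f_k^{(K)}=0$ for $k>K$.

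Divide a listed cube $Q$ into dyadic cubes of side $s$, and let $m$ be the largest of their indices. Poincaré's inequality gives

$$\int_Q\sum_{k>m}\big(f_k^{(K)}\big)^2\le s^2\int_QV_{f^{(K)}}\le C_Qs^2,$$

where $C_Q$ is independent of $K$ because $c_K\le3$. Along a diagonal subsequence, each component converges weakly in $H^1_{\rm loc}(\mathcal C)$ and almost everywhere to some $f_k$. Then $\sum_kf_k^2\le1$, and $\int_Q\sum_kf_k^2\ge|Q|-C_Qs^2$ for arbitrarily small $s$. So $f$ is a basis. Lower semicontinuity for finite partial sums gives (3) with $c=\lim c_K=1$.

(b) Apply (4) with $\lambda=\kappa$ to each $f_k\gamma$ and sum over $k$. This gives $\kappa T(f\gamma)+n/2\ge n$, that is,

$$T(f\gamma)\ge T(\gamma)/\kappa. \tag{6}$$

Suppose that $\Lambda(f)=1+c<2$. For $\eta\in\mathcal D_+$, apply (3) to each $f_k\eta\in H^1_-$ and sum to get $\int V_f\eta^2\le c\,T(f\eta)$. By (2),

$$(1-c)\,T(f\eta)\le T(\eta).$$

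By density this also holds for $\eta=\gamma$. Comparison with (6) yields $1-c\le\kappa$, which is the first claim.

We have also shown that $f\gamma\in H^1$, so $f\in H^1_{\rm loc}(\mathbb R^n)$. This is impossible when $d=2$. Use polar coordinates $(r,\theta)$ for $(X_1-X_2)/\sqrt2$, and fix the orthogonal coordinates. Since $f$ changes sign under $\theta\mapsto\theta+\pi$, Wirtinger's inequality gives $\int_0^{2\pi}|\partial_\theta f|^2d\theta\ge2\pi$ on almost every circle. The energy near $r=0$ is then at least $2\pi\int dr/r=\infty$. ∎

Part (a) and its proof remain valid if anti-symmetry is required only under a subgroup of $S_N$. In particular, they cover electrons with spin.

**Continuous representation.** The bases of Theorem 1 may be discontinuous outside $\Omega$. We can repair this by averaging the basis and filling the lost norm with a smooth basis.

**Theorem 2 (Continuous Universality).** *For $N\ge3$, there is a basis with $dN+1$ terms that is continuous on $\mathcal C$ and has cost at most $2+3/(N+d-4)$.*

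The proof is in Appendix B. Extend this basis by zero on $\Omega$. It is bounded, and continuous AS functions vanish on $\Omega$, so the factors in (1) are continuous whenever $\Psi$ is. This recovers the representation theorem of Ye et al. (2024), with the same number of terms and an asymptotically optimal cost.

**Representation via a bosonic Hamiltonian.** By (2), a basis acts on bosons as the potential $V_f$. The fixed-phase method of Ortiz et al. (1993) uses the two-term case, with $f$ taken from a trial state. Theorem 1 provides one potential that works for all systems.

For a symmetric $U\in L^1_{\rm loc}(\mathcal C)$, let $E^\lambda_\pm(U)$ be the infimum of $\lambda T(\phi)+\int U\phi^2$ over normalized bounded $\phi\in H^1_\pm$ with compact support in $\mathcal C$. These are the bosonic and fermionic ground state energies, with $\lambda$ inversely proportional to the mass.

**Theorem 3 (Universal Potential).** *There is a symmetric function $0\le W\in L^1_{\rm loc}(\mathcal C)$, depending only on $N$ and $d$, such that, with $\lambda=2$,*

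$$E^1_-(U)\le E^1_+(U+W)\le E^\lambda_-(U)\qquad\text{for every symmetric }U\in L^1_{\rm loc}(\mathcal C). \tag{7}$$

*Conversely, if any symmetric $0\le W\in L^1_{\rm loc}(\mathcal C)$ satisfies (7), then $\lambda\ge2-\kappa$.*

The proof is in Appendix C. For an atom, $U$ is homogeneous of degree $-1$, so $E^2_-(U)=E^1_-(U)/2$. The bosonic model therefore recovers at least half of the binding energy, whatever the nuclear charge.

**Recovering the wave function.** If the factors are only learned approximately, we need to know how their error passes to $\Psi$.

**Proposition 1.** *Let $d\ge3$, and let $f$ be a basis with $K<\infty$ terms and finite cost. For all $g_1,\dots,g_K\in H^1_+$,*

$$T\Big(\sum_kf_kg_k\Big)\le C_d\,\Lambda(f)\,N^{2/d}\sum_kT(g_k).$$

The proof is in Appendix D. Thus the sums $\sum_kf_kg_k$ with $g_k\in H^1_+$ are exactly the elements of $H^1_-$. For fixed $K$ the order $N^{2/d}$ is optimal, because (6) gives $T(f_k\gamma)\ge T(\gamma)/(K\kappa)$ for some $k$.

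**Comparison with other bases.** The following lower bounds are proved in Appendix E.

**Proposition 2.**

*(a) The basis (5) has $\Lambda(f)\ge N^{2-2/d}/C_d$. This holds for any finite set of directions for which the common zero set is $\Omega$.*

*(b) Let $3\le K<\infty$, and let $f=F/|F|$ be a basis with $F\in C^1(\mathcal C;\mathbb R^K)$. If $F$ has a zero at which its derivative has rank $K$, then $\Lambda(f)\ge K^2/(K-2)^2$.*

In three dimensions, Theorem 2 therefore lowers the cost from at least order $N^{4/3}$ to $2+o(1)$. The bound in (b) equals 9 for $K=3$ and 4 for $K=4$, which matches Theorem 1. When $d>K$, the Borsuk–Ulam theorem, applied to $X_1-X_2$, forces every continuous AS map $F$ to vanish somewhere in $\mathcal C$. We do not know whether degenerate zeros or rougher bases can beat these two constants.

Recently, Carleo & Rossi (2026) proved for $d\le3$ that the products of one fixed complex determinant with smooth symmetric functions are dense in the fermionic $H^1$ space. Their theorem gives no bound on the symmetric factors, and they leave quantitative statements in $N$ open. Theorem 1 gives an exact linear representation whose bound is independent of the state, of $N$ and of $d$. Their basis, on the other hand, is explicit.

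## 4 Conclusion

In every dimension $d\ge2$, a fixed basis converts all fermionic wave functions into symmetric factors with the same density and at most twice the kinetic energy. No smaller constant works for all $N$. A bounded number of terms comes arbitrarily close to this constant, and $dN+1$ terms approach it while preserving continuity. It remains open whether a basis of nearly optimal cost can be evaluated efficiently. Since Lemma 1 does not involve the Hamiltonian, such a basis could be trained once and reused across systems.

## A Proof of Lemma 1

We first record when a map can be normalized. Suppose that $u\in H^1(O;\mathbb R^K)$ is nonzero almost everywhere and $\int_O|\nabla u|^2/|u|^2<\infty$. Then

$$u/|u|\in H^1(O),\qquad\partial_j(u/|u|)=P\,\partial_ju/|u|, \tag{8}$$

where $P$ is the projection onto $u^\perp$. This follows by dominated convergence from the maps $u/\sqrt{|u|^2+\varepsilon}$, whose gradients are bounded by $|\nabla u|/|u|$.

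**(Restate) Lemma 1.** *For $3\le K<\infty$, an AS minimizer $f\in H^1(O;S^{K-1})$ exists, and every minimizer satisfies (3) with $c=c_K$ for $\Psi$ supported in $O$.*

*Proof.* **a. Existence.** Let $v$ be a smooth basis with finitely many terms, and let $G$ be a standard Gaussian matrix with $K$ rows. Since $v\perp\partial_jv$, the vector $Gv$ is independent of $G\nabla v$ at each point. Hence

$$\mathbb E\int_O\frac{|G\nabla v|^2}{|Gv|^2}=\frac K{K-2}\int_OV_v<\infty.$$

By (8), $Gv/|Gv|$ is admissible for almost every $G$. A minimizing sequence has a subsequence converging weakly in $H^1(O)$ and almost everywhere. Its limit is a minimizer.

**b. Averaged competitors.** Let $f$ be a minimizer and $V=V_f$. Take an AS function $\phi\in C^1_c(O)$ and a uniformly random $a\in S^{K-1}$. The map $u=f+\phi a$ is AS. At a given point write

$$t=\phi,\qquad s=a\cdot f,\qquad\rho^2=|u|^2=1+2st+t^2.$$

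The law of $s$ is symmetric and does not depend on the point. So we can define even functions

$$m(t)=\mathbb E\,\rho^{-2},\qquad B(t)=\mathbb E\big[(1-s^2)\rho^{-4}\big],\qquad A(t)=m(t)-\frac{t^2B(t)}{K-1}.$$

Note that $B\le m$, since $\rho^2\ge1-s^2$. For $e=\partial_jf$, which is orthogonal to $f$, we have

$$|Pe|^2=|e|^2-\frac{t^2(a\cdot e)^2}{\rho^2},\qquad|Pa|^2=\frac{1-s^2}{\rho^2},\qquad Pe\cdot Pa=(a\cdot e)\Big(1-\frac{t(s+t)}{\rho^2}\Big).$$

Given $s$, the variable $a\cdot e$ has mean zero and variance $(1-s^2)|e|^2/(K-1)$. Therefore

$$\mathbb E\big[\rho^{-2}|P\nabla u|^2\big]=A(\phi)V+B(\phi)|\nabla\phi|^2.$$

Assume that

$$\int_Om(\phi)\big(V+|\nabla\phi|^2\big)<\infty. \tag{9}$$

By Fubini's theorem and (8), $u/|u|$ is then admissible for almost every $a$. Averaging the minimality of $f$ over $a$ gives

$$\int\big(1-A(\phi)\big)V\le\int B(\phi)|\nabla\phi|^2. \tag{10}$$

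**c. The case $K\ge4$.** Since $\mathbb Es^2=1/K$, as $t\to0$ we have

$$m(t)=1+\Big(\frac4K-1\Big)t^2+\mathcal O(t^4),\qquad B(t)=\frac{K-1}K+\mathcal O(t^2).$$

Thus $1-A(t)=\frac{K-3}Kt^2+\mathcal O(t^4)$. Take $\phi=\tau\Psi$, for which (9) holds when $\tau$ is small. Dividing (10) by $\tau^2$ and letting $\tau\to0$ gives $(K-3)\int V\Psi^2\le(K-1)T(\Psi)$.

**d. The case $K=3$.** Now $s$ is uniform on $[-1,1]$, so for $t>0$,

$$m(t)=\frac1{2t}\log\frac{1+t}{|1-t|}=\begin{cases}\sum_{j\ge0}t^{2j}/(2j+1),&t<1,\\ \sum_{j\ge0}t^{-2j-2}/(2j+1),&t>1.\end{cases}$$

In particular $m$ is integrable, and $\beta=\int_0^\infty B(t)\,dt$ is finite and positive. Termwise integration gives

$$\int_0^1\frac{m(t)-1}{t^2}\,dt=\int_1^\infty\frac{m(t)}{t^2}\,dt=\sum_{j\ge0}\frac1{(2j+1)(2j+3)}=\frac12.$$

Hence $\int_0^\infty(1-m(t))t^{-2}dt=-\frac12+1-\frac12=0$. It follows that

$$\int_0^\infty\frac{1-A(t)}{t^2}\,dt=\frac\beta2, \tag{11}$$

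and this integral converges absolutely.

Take $\phi=\tau\chi$, where $\chi=\Psi|\Psi|\in C_c^1(O)$. The averages $y^{-1}\int_0^ym$ are bounded, so $\int_0^Rm(\tau x)\,d\tau\le CR$ uniformly in $x$. Thus (9) holds for almost every $\tau>0$. Multiply (10) by $\tau^{-2}$ and integrate over $\tau>0$. By Fubini's theorem, the substitution $t=\tau|\chi|$, and (11),

$$\frac\beta2\int V|\chi|\le\beta\int_{\chi\ne0}\frac{|\nabla\chi|^2}{|\chi|}.$$

Since $|\chi|=\Psi^2$ and $\nabla\chi=2|\Psi|\nabla\Psi$, we obtain $\int V\Psi^2\le8\,T(\Psi)$. ∎

## B Proof for Theorem 2

**(Restate) Theorem 2.** *For $N\ge3$, some basis with $dN+1$ terms is continuous on $\mathcal C$ and has cost at most $2+3/(N+d-4)$.*

*Proof.* Let $f$ be the basis of Theorem 1 with $K=N+d-1\ge4$ terms. Let $v$ be a smooth basis with $M=(d-1)(N-1)+1$ terms. Then $K+M=dN+1$. It suffices to build continuous bases with $K+M$ terms that satisfy (3) with $c$ arbitrarily close to $c_K=1+2/(N+d-4)$. Fix $0<\delta\le1/2$.

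**a. Equivariant averaging.** Let $\omega$ be the coefficient vector of a polynomial map $p_\omega:\mathbb R^d\to\mathbb R^d$ of degree less than $N$. Put

$$L(\mathbf X)\omega=\big(p_\omega(X_1),\dots,p_\omega(X_N)\big).$$

By interpolation, the linear map $L(\mathbf X)$ is onto for every $\mathbf X\in\mathcal C$. Take a locally finite partition of unity $\zeta_1,\zeta_2,\ldots\in\mathcal D_+$ on $\mathcal C$. For numbers $\varepsilon_j>0$ and $|\omega|\le1$, define

$$r=\sum_j\varepsilon_j\zeta_j,\qquad\Phi_\omega(\mathbf X)=\mathbf X+r(\mathbf X)L(\mathbf X)\omega.$$

We require each $\varepsilon_j\zeta_jL\omega$ to have $C^1$ norm at most $2^{-j}\delta$. Then $\Phi_\omega$ is a $C^1$ diffeomorphism of $\mathbb R^n$ with $\|D\Phi_\omega-I\|\le\delta$. It commutes with permutations, fixes $\Omega$ pointwise, and is smooth on $\mathcal C$. By a change of variables, the basis $f^\omega=f\circ\Phi_\omega$ satisfies (3) with

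$$c'=c_K\Big(\frac{1+\delta}{1-\delta}\Big)^{n+2}.$$

Draw $\omega$ from a smooth density supported in the unit ball. Set

$$u=\mathbb Ef^\omega,\qquad\sigma=\sqrt{1-|u|^2},\qquad h=(u,\sigma v).$$

Since $rL$ is onto, the law of $\Phi_\omega(\mathbf X)$ has a compactly supported density depending smoothly on $\mathbf X\in\mathcal C$. Hence $u$ is smooth on $\mathcal C$, and $h$ is a continuous basis with $K+M$ terms.

**b. The energy of $h$.** We have $\sigma^2=\mathbb E|f^\omega-u|^2$. Since $f^\omega\cdot\partial_jf^\omega=0$, we also have

$$\tfrac12\partial_j(\sigma^2)=-u\cdot\partial_ju=\mathbb E\big[(f^\omega-u)\cdot(\partial_jf^\omega-\partial_ju)\big].$$

Cauchy–Schwarz gives $\frac14|\nabla(\sigma^2)|^2\le\sigma^2(\mathbb EV_{f^\omega}-|\nabla u|^2)$. Approximating $\sigma$ by $\sqrt{\sigma^2+\varepsilon}$, we find that $\sigma\in H^1_{\rm loc}(\mathcal C)$ and $|\nabla u|^2+|\nabla\sigma|^2\le\mathbb EV_{f^\omega}$. Therefore

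$$V_h\le\mathbb EV_{f^\omega}+\sigma^2V_v. \tag{12}$$

**c. The last term is small.** Since $\sigma^n\le\sigma^2\le\mathbb E|f^\omega-f|^2$,

$$\int\zeta_j\,(\sigma^2V_v)^{n/2}\le C_j\,\mathbb E\int_{\operatorname{supp}\zeta_j}|f\circ\Phi_\omega-f|^2,$$

with $C_j$ independent of $r$. The right side tends to zero with the supremum of $r$ on $\operatorname{supp}\zeta_j$. To see this, approximate $f$ locally in $L^2$ by a continuous map and use the uniform bounds on the Jacobians.

Each support meets only finitely many others. We can therefore choose the $\varepsilon_i$ so that, for every $j$, the left side is at most $2^{-j}\delta^{n/2}$. Then $\|\sigma^2V_v\|_{L^{n/2}}\le\delta$. As $n>2$, the Hölder and Sobolev inequalities give $\int\sigma^2V_v\Psi^2\le C_n\delta\,T(\Psi)$.

By (12), $h$ satisfies (3) with constant $c'+C_n\delta$, which tends to $c_K$ as $\delta\to0$. ∎

## C Proof for Theorem 3

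**(Restate) Theorem 3.** *Some symmetric $0\le W\in L^1_{\rm loc}(\mathcal C)$ satisfies (7) with $\lambda=2$, and none does with $\lambda<2-\kappa$.*

*Proof.* Call the functions in the definition of $E^\lambda_\pm$ trial functions.

**a. Existence.** Take $W=V_f$, where $f$ is the basis of Theorem 1 with $K=\infty$. For a bosonic trial function $\eta$, identity (2) gives

$$T(\eta)+\int(U+W)\eta^2=\sum_k\Big(T(f_k\eta)+\int U(f_k\eta)^2\Big)\ge E^1_-(U),$$

because the $f_k\eta$ are AS and their squared norms sum to 1. This proves the first inequality in (7).

If $\Psi$ is a fermionic trial function, then $|\Psi|$ is a bosonic one and $T(|\Psi|)=T(\Psi)$. By (3), $T(|\Psi|)+\int W\Psi^2\le2T(\Psi)$. This proves the second inequality.

**b. Optimality.** Suppose that $W$ satisfies (7) with $\lambda<2$. We use convex duality as in Lieb (1983). On the symmetric subspace of $L^1(\mathbb R^n)$, put

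$$\mathcal F(\rho)=T(\sqrt\rho)+\int W\rho$$

for probability densities $\rho$, and $\mathcal F=\infty$ otherwise. This functional is convex, by the convexity of Fisher information. It is lower semicontinuous, by weak compactness in $H^1$ and Fatou's lemma.

For bounded symmetric $U$ we have $\inf_\rho(\mathcal F(\rho)+\int U\rho)\le E^1_+(U+W)$. So for every fermionic trial function $\Psi$, the Fenchel–Moreau theorem and (7) give

$$T(\Psi)+\int W\Psi^2=\mathcal F(\Psi^2)\le\sup_U\Big(E^\lambda_-(U)-\int U\Psi^2\Big)\le\lambda T(\Psi),$$

where the supremum is over bounded symmetric $U$. Hence $T(\Psi)-\int W\Psi^2\ge(2-\lambda)T(\Psi)$. Now use (4), and then (7) with $U=|\mathbf X|^2-W$:

$$\sqrt{2-\lambda}\,(n+2D)\le E^1_-\big(|\mathbf X|^2-W\big)\le E^1_+\big(|\mathbf X|^2\big)=n.$$

The last equality follows by cutting off $\gamma$ at infinity and near $\Omega$. Thus $2-\lambda\le\kappa$. ∎

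## D Proof of Proposition 1

*Proof.* Let $c=\Lambda(f)-1$. We localize with disjoint bumps, as Lewin (2018) does at a fixed scale. Put $\ell_i(\mathbf X)=\min_{j\ne i}|X_i-X_j|$, so that $|\nabla\ell_i|^2\le2$ almost everywhere. Fix a smooth $\chi$ supported in the open ball of radius $1/2$ in $\mathbb R^d$, with $\int\chi^2=1$. For $\mathbf Y\in\mathbb R^n$ and $\mathbf X\in\mathcal C$, define

$$b_{\mathbf Y}(\mathbf X)=\prod_i\ell_i^{-d/2}\,\chi\Big(\frac{Y_i-X_i}{\ell_i}\Big).$$

Each factor has norm 1 in $L^2(dY_i)$, so it is orthogonal to its derivatives in $\mathbf X$. Hence

$$\int b_{\mathbf Y}^2\,d\mathbf Y=1,\qquad\int b_{\mathbf Y}\nabla b_{\mathbf Y}\,d\mathbf Y=0,\qquad\int|\nabla b_{\mathbf Y}|^2d\mathbf Y\le C_d\sum_i\ell_i^{-2}.$$

The balls $B(X_i,\ell_i/2)$ are disjoint, so $b_{\mathbf Y}$ is nonzero at no more than one point of each permutation orbit. For $\eta\in\mathcal D_+$, applying (3) to the anti-symmetrization of $\eta b_{\mathbf Y}$ therefore gives $\int V_f\eta^2b_{\mathbf Y}^2\le c\,T(\eta b_{\mathbf Y})$. Integrating over $\mathbf Y$,

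$$\int V_f\eta^2\le c\Big(T(\eta)+C_d\sum_i\int\ell_i^{-2}\eta^2\Big).$$

With the other particles fixed, the set $\{X_i:\ell_i<r\}$ is a union of fewer than $N$ balls of radius $r$. So the symmetric decreasing rearrangement of $\ell_i^{-2}$ is at most $N^{2/d}|X_i|^{-2}$. The Hardy–Littlewood, Hardy and Pólya–Szegő inequalities give

$$\int\ell_i^{-2}\eta^2\le\frac{4N^{2/d}}{(d-2)^2}\int|\nabla_{X_i}\eta|^2.$$

Thus $\int V_f\eta^2\le C_d\,c\,N^{2/d}T(\eta)$. Apply this to each $g_k\in\mathcal D_+$, and use

$$\Big|\nabla\sum_kf_kg_k\Big|^2\le2\sum_k|\nabla g_k|^2+2V_f\sum_kg_k^2.$$

The general case follows by density. ∎

## E Proof of Proposition 2

*Proof.* (a) Let $\Psi$ be the normalized Slater determinant of the lowest $N$ Dirichlet eigenfunctions of $[0,1]^d$, extended by zero. Then $T(\Psi)\le C_dN^{1+2/d}$. We may assume that every $g_k=f_k\Psi$ lies in $H^1$, since otherwise the cost is infinite.

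Fix $k$ and put $t_i=y_k^\top X_i/|y_k|$. On the support of $\Psi$, these coordinates lie in an interval $I$ of length at most $\sqrt d$. With the orthogonal coordinates fixed, $g_k$ is continuous and vanishes on the boundary of each chamber $\{t\in I^N:t_{\pi(1)}<\dots<t_{\pi(N)}\}$.

By odd reflection, the lowest Dirichlet eigenvalue of a chamber is the ground state energy of $N$ free fermions in $I$, namely $\pi^2|I|^{-2}\sum_{j\le N}j^2$. Hence $T(g_k)\ge\frac{\pi^2N^3}{3d}\int g_k^2$. Summing over $k$ and dividing by $T(\Psi)$ proves the claim.

(b) Suppose that (3) holds with constant $c$. Let $\mathbf X^0$ be the given zero and $J=DF(\mathbf X^0)$. By anti-symmetrization, (3) holds for all smooth functions supported close enough to $\mathbf X^0$.

As $\varepsilon\to0$, the maps $f(\mathbf X^0+\varepsilon Z)$ converge to $f^0(Z)=JZ/|JZ|$ in $C^1$ on compact sets disjoint from $\ker J$. Rescaling gives

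$$\int|\nabla f^0|^2\psi^2\le c\int|\nabla\psi|^2\qquad\text{for all }\psi\in C_c^\infty(\mathbb R^n\setminus\ker J).$$

Spreading $\psi$ out along $\ker J$, we obtain the same inequality on $(\ker J)^\perp\cong\mathbb R^K$.

The map $f^0$ is odd and has unit length, and the first nonzero eigenvalue of $S^{K-1}$ is $K-1$. So the mean of $|\nabla f^0|^2$ on the sphere of radius $r$ is at least $(K-1)/r^2$. The sharp constant in Hardy's inequality for radial $\psi\in C_c^\infty(\mathbb R^K\setminus\{0\})$ is $(K-2)^2/4$. It follows that $c\ge4(K-1)/(K-2)^2$, and hence $1+c\ge K^2/(K-2)^2$. ∎
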